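# Universality of the Value Function in Linear Optimal Control with Second Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For first order state constraints, an inward pointing condition prevents the degeneracy of the maximum principle and makes the optimal value a Lipschitz function of the initial state. Lopes and Fontes proposed an analogous condition for constraints of higher index. We show that it gives no such control of the value, even for finitely many unit masses driven by bounded forces, with a linear cost and linearly independent linear constraints on their positions.

For each $p$ we construct one such problem, with integer data, whose value function is universal: every lower semicontinuous convex function from $[-1,1]^p$ to $[0,1]\cup\{+\infty\}$ is one of its affine sections. The feasible points of these sections lie on the boundary of the set of feasible initial states. It follows that the value can be discontinuous, and can converge arbitrarily slowly as a relaxation of the constraints is removed. For rational initial states, feasibility is undecidable and the value can be a noncomputable number. A Hölder estimate is recovered when the inward pointing condition is replaced by a version that covers the whole time interval.

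**Keywords:** optimal control; higher order state constraints; degeneracy phenomenon; value function; distance estimates; undecidability.

## 1 Introduction

We study the motion of $m$ unit masses whose positions must satisfy a system of linear inequalities:

$$
\begin{array}{llll}
(P_\xi) & \text{Minimize} & g\cdot \dot y(1) & \\
& \text{subject to} & \ddot y(t)=u(t) & \text{a.e. } t\in[0,1]\\
& & (y(0),\dot y(0))=\xi & \\
& & u(t)\in[-1,1]^m & \text{a.e. } t\in[0,1]\\
& & Cy(t)\ge 0 & \forall t\in[0,1].
\end{array}
$$

Here $g\in\mathbb Z^m$, $C$ is an integer matrix with linearly independent rows, and $\xi\in\mathbb R^{2m}$. Vector inequalities are read componentwise.

A *process* is a pair $(y,u)$, with $u$ measurable, that satisfies all the conditions except possibly the last. It is *admissible* if it also satisfies the last. We write $V(\xi)$ for the optimal value, with $V(\xi)=+\infty$ if no process is admissible. We write $V_\varepsilon(\xi)$ for the value when the state constraint is relaxed to $Cy(t)\ge-\varepsilon$.

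For a minimizer $(\bar y,\bar u)$, the Maximum Principle (MP, see [Vin00]) provides a number $\lambda\ge0$ and a nonnegative vector measure $\mu$, not both zero. Each $\mu_j$ is supported where $(C\bar y)_j=0$, and for almost every $t$ the control $\bar u(t)$ maximizes over $[-1,1]^m$ the function

$$
u\mapsto u\cdot\Big(-\lambda g+\int_{(t,1]}(s-t)\,C^T\mu(ds)\Big).
$$

If $\lambda=1$, integrating this condition gives

$$
V(\xi)-V_\varepsilon(\xi)\le \varepsilon\sum_j\mu_j([0,1]). \tag{1}
$$

Thus a normal multiplier bounds the sensitivity of the value. Our question is what remains of this bound when the MP degenerates.

The function $V$ is always convex and lower semicontinuous. Theorem 4.2 shows that, for suitable $m$, $C$ and $g$, its sections along the boundary of its domain include all functions with these two properties, subject only to a normalization of their domain and range.

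## 2 Preliminaries

**Definition 2.1** *The class $\mathcal F_p$ consists of the lower semicontinuous convex functions $\Phi:\mathbb R^p\to[0,1]\cup\{+\infty\}$ that equal $+\infty$ outside $[-1,1]^p$. The function $\Phi\equiv+\infty$ is allowed. We set*

$$E_\Phi=\{(c,\gamma):\Phi(c)\le\gamma\le1\}.$$

The set $E_\Phi$ is compact and convex, so every point outside it can be strictly separated from it by a rational hyperplane. Hence there is a sequence $\nu^1,\nu^2,\dots$ in $\mathbb Z^{p+2}$ such that

$$
E_\Phi=\{(c,\gamma)\in\mathbb R^{p+1}:\ \nu^k\cdot(1,c,\gamma)\ge0\ \text{ for all }k\}. \tag{2}
$$

**Definition 2.2** *A function $\Phi\in\mathcal F_p$ is effective if (2) holds for a computable sequence $(\nu^k)$. A real number is computable if an algorithm returns rational approximations of it to any requested accuracy.*

**Definition 2.3** *A two-stack machine has a finite set $Q$ of states, an initial state $q_0$, a finite output alphabet, and two stacks, each holding an infinite binary sequence. At each step it reads the triple $s$ formed by its state and the two top digits. According to a finite table indexed by $s$, it emits a letter, changes state, and replaces each top digit by a finite, possibly empty, binary word.*

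We use two standard facts: there is a universal Turing machine, and the halting problem is undecidable [Min67]. Any Turing machine can be run as a two-stack machine, with the stacks holding the two halves of its tape and zeros representing blank cells.

## 3 Degeneracy and Sensitivity in Optimal Control

When the initial state is on the boundary of the constraint set, the choice of $\lambda=0$ and an atom of $\mu$ at $t=0$ satisfies the MP along every admissible process. For first order constraints, this is excluded by requiring a control that points strictly into the constraint set [FV94, AA97].

The same hypothesis governs sensitivity. It yields continuity of the value function [Son86]. For data that are regular in time, it also yields a linear *distance estimate*: a trajectory that violates the constraint by $\varepsilon$ is within $O(\varepsilon)$ of an admissible one [RV99, BFV12]. Lipschitz continuity of the value follows. At corners the linear estimate can fail in the $W^{1,1}$ norm [BBV10], although it holds in the uniform norm.

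Linear problems with polyhedral constraints might be expected to behave even better. In discrete time they are linear programs. The value is then piecewise affine, and Hoffman's lemma [Hof52] gives a linear distance estimate with no constraint qualification. The value is also piecewise affine for the first order analogue of $(P_\xi)$, with dynamics $\dot y=u$ and cost $g\cdot y(1)$, because constant controls suffice.

For a constraint on position, no control points inward to first order. Lopes and Fontes [LF08] therefore imposed the inward pointing condition on the first derivative of the constraint in which the control appears. Nondegeneracy for higher order constraints was studied further in [KP23]. Second order analysis under regularity and finite junction assumptions is developed in [BH09], and distance estimates based on Lie brackets appear in [CKR22].

Optimal trajectories are known to be complicated in this setting. They can touch the boundary infinitely often [Rob80, WHL+24], and with bounded controls they can be chaotic even without state constraints [HLZ15]. To our knowledge, it was not known whether the value function of a problem such as $(P_\xi)$ must be continuous on its domain, obey some general sensitivity estimate, or be computable.

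The closest results on computability concern linear systems without state constraints. In discrete time, reachability is undecidable for nonconvex control sets, while for convex polytopes it is at least as hard as open problems on linear recurrences [FOP+19]. Decidability and hardness results in continuous time are given in [DP21].

Our proof borrows three devices from the theory of computation:

- the simulation of machines by piecewise affine maps [Moo90, KCG94];
- the encoding of a stack in a base four Cantor set [SS95];
- the execution of infinitely many steps in finite time [AM98].

Those simulations use nonlinear dynamics to branch. In $(P_\xi)$ the dynamics are linear, and every average of admissible processes is admissible. The new point is to force discrete decisions in spite of this convexity.

## 4 Second Order State Constrained Problems

### 4.1 The constraint qualification

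The control first appears in the second derivative of $Cy$, so every constraint of $(P_\xi)$ has order two. Since the rows of $C$ are independent, there are $\delta>0$ and $\tilde u\in(-1,1)^m$ such that

$$
C\tilde u\ge2\delta. \tag{3}
$$

This is the condition $CQ^{**}$ of [LF08]. Here it holds at every state and for all constraints at once. It lets a mass at rest leave a wall. It does not prevent a moving mass from needing all the available force to avoid one, and this can happen infinitely often.

**Example 4.1** For $n\in\mathbb Z$, let $t_n=1-2^{-n}$ and $I_n=[t_{n-1},t_n]$. We call $I_n$ a *frame* of *colour* $n \bmod 3$. In particular, $I_0=[-1,0]$ and $I_1=[0,\frac12]$.

For each colour $i$ define a function $\bar b_i$ as follows. For every $n\equiv i \pmod 3$, it has zero value and zero derivative at $t_{n-3}$, and its second derivative equals $1,-6,8$ on $I_{n-2},I_{n-1},I_n$ respectively. With $\ell=2^{-n}$, its value and derivative at the right ends of these three frames are

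$$(8\ell^2,4\ell),\qquad(4\ell^2,-8\ell),\qquad(0,0).$$

So $\bar b_i$ is continuously differentiable. It is concave on $I_{n-1}$, hence at least $4\ell^2$ there. Therefore $\bar b_i\ge0$, and

$$
\bar b_i(t)=4(t_n-t)^2\ \text{ on } I_n,\qquad \bar b_i(t)\ge\tfrac49(t_n-t)^2\ \text{ on } I_{n-1}\cup I_n. \tag{4}
$$

Suppose that $b$ has the same value and derivative as $\bar b_i$ at $t_{n-1}$, and that $\ddot b\le8$ on $I_n$. Then $b(t_n)=\int_{I_n}(t_n-t)(\ddot b-8)\,dt$, so

$$
b(t_n)\ge0\quad\Longrightarrow\quad \ddot b=8\ \text{ a.e. on } I_n. \tag{5}
$$

Now take three masses and

$$
C=\begin{bmatrix}2&9&-5\\-5&2&9\\9&-5&2\end{bmatrix},\qquad Cy(0)=(0,2,1),\qquad C\dot y(0)=(0,-8,2).
$$

Number the rows $0,1,2$. Applying (5) frame by frame shows that there is exactly one admissible control. On a frame of colour $i$ it is the vector of signs of row $i$, and $Cy=2(\bar b_0,\bar b_1,\bar b_2)$. This forced motion will serve as a clock.

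### 4.2 Main Results

**Theorem 4.2** *For every $p\ge1$ there are $m$, an integer matrix $C$ with linearly independent rows, a vector $g\in\mathbb Z^m$ and a rational $2m\times p$ matrix $\Lambda$ with the following properties.*

*(a) For every $\Phi\in\mathcal F_p$ there is $\xi_\Phi\in\mathbb R^{2m}$ such that*

$$V(\xi_\Phi+\Lambda c)=\Phi(c)\qquad\text{for all } c\in\mathbb R^p.$$

*(b) If $\Phi$ is effective, then $\xi_\Phi$ can be taken rational, and it can be computed from a program for a sequence satisfying (2).*

In particular, every compact convex subset of $[-1,1]^p$ is a section of the set of feasible initial states. In the next two corollaries, $C$ and $g$ are the fixed data given by the theorem for $p=2$.

**Corollary 4.3** *(a) The restriction of $V$ to $\{V<+\infty\}$ is not continuous.*

*(b) Let $\omega:(0,\infty)\to[0,\infty)$ satisfy $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is $\xi$ with $V(\xi)<+\infty$ and*

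$$V(\xi)-V_\varepsilon(\xi)\ge\omega(\varepsilon)\qquad\text{for all sufficiently small }\varepsilon>0.$$

Since the cost is linear, part (b) rules out a distance estimate with any prescribed modulus, even if the constant in it may depend on $\xi$.

**Corollary 4.4** *(a) No algorithm decides, given a rational $\xi$, whether $(P_\xi)$ has an admissible process.*

*(b) No algorithm returns $V(\xi)$ with error at most $1/3$ for every rational $\xi$ with $V(\xi)<+\infty$.*

*(c) There is a rational $\xi$ for which $V(\xi)$ is finite and is not a computable number.*

The next result shows that convexity, lower semicontinuity and, for rational $\xi_\Phi$, effectiveness are all necessary in Theorem 4.2.

**Proposition 4.5** *For any $C$ and $g$, the function $V$ is convex and lower semicontinuous, and $V_\varepsilon(\xi)\to V(\xi)$ as $\varepsilon\downarrow0$. If $\xi$ and $\Lambda$ are rational and $c\mapsto V(\xi+\Lambda c)$ belongs to $\mathcal F_p$, then this function is effective.*

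If $V(\xi)<+\infty$, the constant control in (3) gives $Cy(t)\ge\delta t^2$ on some initial interval. Requiring this inequality on the whole of $[0,1]$ restores a distance estimate, even when the initial state is on the boundary of the constraint set.

**Proposition 4.6** *Suppose that some process $(\hat y,\hat u)$ of $(P_\xi)$ satisfies $C\hat y(t)\ge\delta t^2$ on $[0,1]$, with $\delta>0$. Then there are $K,\beta>0$ such that, for every $\varepsilon>0$ and every process $(y,u)$ with $Cy\ge-\varepsilon$, some admissible control lies within $K\varepsilon^{\beta/2}$ of $u$ in $L^1$. In particular, $V(\xi)-V_\varepsilon(\xi)=O(\varepsilon^{\beta/2})$.*

**Remark 4.7** The matrix $C$ in Theorem 4.2 is specially constructed, and we have not tried to make $m$ small. The feasible points of the sections lie on the boundary of $\{V<+\infty\}$. In the interior of that set, convexity makes $V$ locally Lipschitz.

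At those boundary points the MP degenerates. Take $\lambda=0$ and a unit atom at $t=1$ for the last constraint constructed in Step 4 below. These multipliers satisfy the MP along every admissible process. They also satisfy the strengthened nontriviality condition $\lambda+\sum_j\mu_j((0,1])>0$ considered in [LF08].

**Remark 4.8** Adding $\frac1{4m}\int_0^1|u|^2dt$ to the cost raises the value by at most $1/4$. The proofs of Corollaries 4.3(a) and 4.4(b) produce a gap of size one. Both statements therefore also hold for a strictly convex linear-quadratic problem.

## 5 Proof of Main Results

Steps 1–4 prove Theorem 4.2. A machine checks the inequalities (2) one after another, taking its $n$-th step during the frame $I_n$. The clock of Example 4.1 imposes linear relations between moments of the control on consecutive frames, and these relations force the control to follow the machine.

### Step 1: A machine that checks the inequalities

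We use registers $(a,r)\in\mathbb R^{p+2}\times\mathbb R$, on which the letters of a finite alphabet act linearly:

- *start* and *idle* leave $(a,r)$ unchanged;
- *add*$(e)$, for $e\in\{-1,0,1\}^{p+2}$, replaces $r$ by $\frac12\big(r+\frac{e\cdot a}{p+2}\big)$;
- *check* replaces $r$ by $0$.

A check *succeeds* if $r\ge0$ just before it is performed.

Every $\nu\in\mathbb Z^{p+2}$ can be written as $\sum_{j=1}^J2^{j-1}e^j$ with $e^j\in\{-1,0,1\}^{p+2}$. Starting from $r=0$, the letters *add*$(e^1)$, …, *add*$(e^J)$ produce

$$r=\frac{\nu\cdot a}{2^J(p+2)}.$$

Append *check* to this block. Concatenating the blocks for the vectors $\nu^1,\nu^2,\dots$ of (2) gives an infinite word $w_\Phi$. When it is applied to $a=(1,c,\gamma)$ and $r=0$,

$$
\text{all checks succeed}\iff(c,\gamma)\in E_\Phi. \tag{6}
$$

If $(c,\gamma)\in E_\Phi$, all register entries remain in $[-1,1]$.

We now fix one two-stack machine, independent of $\Phi$. It emits *start* in the state $q_0$ and in no other state, and it never returns to $q_0$. The top digit of its first stack then selects one of two modes.

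In the first mode, it reads blocks of a fixed length from that stack and emits the letters they encode. In the second mode, it runs a universal Turing machine on a program stored in that stack and emits the letters printed by the program. At intermediate steps it emits *idle*.

For every $\Phi$, some initial stack contents make the machine emit $w_\Phi$, apart from *start* and *idle*. If $\Phi$ is effective, we use the second mode. The initial contents then have finitely many nonzero digits and can be computed from a program for $(\nu^k)$.

Encode a stack $d_1d_2\dots$ by the number $x=3\sum_k d_k4^{-k}$. Then

$$
x\in[0,\tfrac14]\ \text{ if } d_1=0,\qquad x\in[\tfrac34,1]\ \text{ if } d_1=1. \tag{7}
$$

Removing the top digit gives $4x-3d_1$, and pushing a digit $d$ gives $(x+3d)/4$. Encode a configuration with state $q$ and stacks $x_1,x_2$ by

$$Z=\big(1,\ \mathbf e_q,\ x_1,\ x_1^2,\ x_2,\ x_2^2\big),$$

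where $\mathbf e_q\in\mathbb R^Q$ is the unit vector of $q$.

Once the reading $s$ is fixed, each new stack value is a rational affine function of the old one. Hence there are rational matrices $F_s$ such that the successive configurations satisfy

$$Z_{n+1}=F_{s_n}Z_n,\qquad n\ge1,$$

where $s_n$ is the reading at step $n$. We write $L_s$ for the action on $(a,r)$ of the letter emitted at $s$.

### Step 2: Forcing the computation by convex constraints

For a bounded measurable function $f$ on $[1,2]$, let

$$M(f)=\Big(\int_1^2f(\sigma)\,d\sigma,\ \int_1^2\sigma f(\sigma)\,d\sigma\Big).$$

We apply $M$ to vector functions entry by entry. Let $D=\operatorname{diag}(1,2)$. The functions

$$\psi(\sigma)=1-18(\sigma-\tfrac32),\qquad\psi^*(\sigma)=12(\sigma-\tfrac32)$$

are bounded by $10$ in absolute value and satisfy $M(\psi)=(1,0)$ and $M(\psi^*)=(0,1)$.

For $x\in[0,1]$, let $\chi_x$ be the indicator function of $[1,1+x]$, so that $M(\chi_x)=(x,\,x+x^2/2)$. We use the classical fact that

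$$
0\le f\le1\ \text{ and }\ M(f)=M(\chi_x)\quad\Longrightarrow\quad f=\chi_x\ \text{ a.e.} \tag{8}
$$

Indeed, the function $(\sigma-1-x)(f-\chi_x)$ is nonnegative and has integral zero.

**Definition 5.1** *A moment scheme consists of a nonempty rational polytope $\Theta\subset\mathbb R^d$, a rational linear functional $k$, and finitely many tests $(G,H,\zeta)$. In each test, $G$ and $H$ are rational linear functionals on $\mathbb R^d$ and $\zeta\in\mathbb Q^2$.*

*Given a bounded measurable $\theta_0:[1,2]\to\mathbb R^d$, a run from $\theta_0$ is a sequence of measurable functions $\theta_n:[1,2]\to\Theta$, $n\ge1$, such that*

$$
M(G\theta_n)=D\,M(H\theta_{n-1})+\zeta \tag{9}
$$

*for every test and every $n\ge1$. Its price is $\sum_{n\ge1}2^{-n}\int_1^2k\theta_n\,d\sigma$.*

**Lemma 5.2** *There are a moment scheme and initial functions $\theta_0(Z_1,c)$ with the following properties. The moments of $\theta_0$ are rational affine functions of $(Z_1,c)$. If the machine emits $w_\Phi$ from the initial configuration $Z_1$, then the set of prices of runs from $\theta_0(Z_1,c)$ is $\{\gamma:(c,\gamma)\in E_\Phi\}$.*

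**Proof.**

*The polytope.* The coordinates of $\mathbb R^d$ are of four kinds:

- *switches* $\pi_q$ for $q\in Q$, and $\rho_1,\rho_2,\rho_-,\rho_+,d_1,d_2$;
- *inputs* $z,z^*,a,r$, where $z$ and $z^*$ have the dimension of $Z$;
- *outputs* $\hat z,\hat z^*,\hat a,\hat r$, of the same dimensions as the inputs;
- auxiliary scalars $\omega_1,\omega_2,\rho_0,o,k$, the last of which is the price functional.

We denote by $z\langle q\rangle$, $z\langle x_j\rangle$ and $z\langle x_j^2\rangle$ the entries of $z$ in the corresponding positions of $Z$, and likewise for $z^*$.

Let $\Theta_0$ be the set of points that satisfy the following conditions.

1. Every switch is $0$ or $1$, and exactly one $\pi_q$ equals $1$. This defines a reading $s=(q,d_1,d_2)$.
2. All input entries lie in $[-10,10]$, and $\rho_0\in[0,1]$.
3. $\omega_j=\rho_j(\rho_+-\rho_-)$ for $j=1,2$.
4. $\hat z=F_sz$, $\hat z^*=F_sz^*$ and $(\hat a,\hat r)=L_s(a,r)$, with one exception: if $q=q_0$, the last entry $\hat a_{\rm last}$ is arbitrary in $[-10,10]$.
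5. $o=r$ if the letter emitted at $s$ is *check*, and $o=0$ otherwise.
6. $k=2\hat a_{\rm last}$ if $q=q_0$, and $k=0$ otherwise.

For each value of the switches these conditions define a rational polytope. So $\Theta=\operatorname{co}\Theta_0$ is a rational polytope.

Write a point of $\Theta$ as a convex combination, with positive weights, of points of $\Theta_0$. If one of its switches equals $0$ or $1$, all points in the combination share that value. This has two consequences:

**(A)** Condition 3 holds at every point of $\Theta$ at which $\rho_1,\rho_2,\rho_-,\rho_+\in\{0,1\}$.

**(B)** A point of $\Theta$ whose switches all lie in $\{0,1\}$ belongs to $\Theta_0$.

*The tests.* For a linear functional $f$, write $[f]_n=M(f\theta_n)$. We impose the following relations, each of which has the form (9) when read entry by entry:

$$
[z]_n=D[\hat z]_{n-1},\quad [z^*]_n=\tfrac12D[\hat z^*]_{n-1},\quad [a]_n=D[\hat a]_{n-1},\quad [r]_n=D[\hat r]_{n-1}, \tag{10}
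$$

$$
[\pi_q]_n=\big[z\langle q\rangle+\tfrac32z^*\langle q\rangle\big]_n,\qquad
[\rho_j]_n=\big[z\langle x_j\rangle+z^*\langle x_j\rangle+\tfrac12z^*\langle x_j^2\rangle\big]_n, \tag{11}
$$

$$
[\rho_-]_n=M(\chi_{1/4}),\qquad[\rho_+]_n=M(\chi_{3/4}),\qquad[d_j]_n=2[\omega_j]_n, \tag{12}
$$

$$
[\rho_0]_n=(\tfrac12,\tfrac78)+\tfrac18[o]_n. \tag{13}
$$

The initial function $\theta_0$ has

$$\hat z=Z_1\psi,\qquad\hat z^*=Z_1\psi^*,\qquad\hat a=(1,c,0)\,\psi,$$

and all its other coordinates are zero.

*Every run follows the machine.* Fix a run. We show by induction that

$$
[z]_n=(Z_n,0),\qquad[z^*]_n=(0,Z_n). \tag{14}
$$

For $n=1$ this follows from (10). Assume (14) for some $n$, and let $x_1,x_2$ be the stack values in $Z_n$. All identities between functions below hold almost everywhere.

By (11), $\pi_q$ has mean $1$ if $q$ is the current state, and mean $0$ otherwise. Since it takes values in $[0,1]$, it is constant.

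By (11), (12) and (8),

$$\rho_j=\chi_{x_j},\qquad\rho_-=\chi_{1/4},\qquad\rho_+=\chi_{3/4}.$$

Now (A) and (7) show that $\omega_j$ is the top digit of stack $j$ multiplied by the indicator function of $[\frac54,\frac74]$. By (12), the mean of $d_j$ equals that digit, so $d_j$ is constant and equal to it.

By (B), the function $\theta_n$ takes values in $\Theta_0$, with the constant reading $s_n$. Hence $\hat z=F_{s_n}z$ and $\hat z^*=F_{s_n}z^*$. Taking moments and using (10) gives (14) for $n+1$.

*The price of a run.* In the first frame, let $(\gamma,\gamma')=[\hat a_{\rm last}]_1$. The coordinate $k$ vanishes in all later frames, so the price is $\gamma$.

No later step changes $a$. Therefore $[a_{\rm last}]_n=(\gamma,2^{n-1}\gamma')$ for $n\ge2$. These moments are bounded because $\Theta$ is bounded, so $\gamma'=0$. It follows by induction that

$$[a]_n=\big((1,c,\gamma),0\big),\qquad[r]_n=(r_n,0)\qquad(n\ge2),$$

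where $r_n$ is the value of the register $r$ before step $n$ in the computation of Step 1.

If step $n$ is a check, (13) gives $[\rho_0]_n=(\frac12+\frac{r_n}8,\frac78)$. Since $0\le\rho_0\le1$,

$$
\frac18-\frac{3r_n}{16}=\int_1^2(\sigma-\tfrac32)\rho_0\,d\sigma\le\int_{3/2}^2(\sigma-\tfrac32)\,d\sigma=\frac18 .
$$

So $r_n\ge0$. All checks succeed, and (6) gives $(c,\gamma)\in E_\Phi$.

*Existence of runs.* Conversely, let $(c,\gamma)\in E_\Phi$. In frame $n$ take

$$z=Z_n\psi,\qquad z^*=Z_n\psi^*,\qquad r=r_n\psi,\qquad \hat a=(1,c,\gamma)\psi,$$

with $r_1=0$. Take $a=(1,c,0)\psi$ if $n=1$, and $a=(1,c,\gamma)\psi$ otherwise. Give the switches the values found above, and define the remaining outputs and $\omega_j,o,k$ by conditions 3–6.

Every check succeeds, so the right side of (13) is $(\tau,\frac78)$ for some $\tau\in[\frac12,\frac58]$. Let $\rho_0$ be the indicator function of the interval of length $\tau$ centred at $7/(8\tau)$. This interval lies in $[1,2]$, because

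$$\tau+\tau^2/2\le\tfrac78\le2\tau-\tau^2/2 .$$

All input entries are bounded by $10$, and (10)–(13) hold. We have obtained a run of price $\gamma$. ∎

### Step 3: Enforcing the tests by state constraints

Consider auxiliary systems of the form

$$
\ddot h=Aw,\qquad w(t)\in W\ \text{ a.e.},\qquad(h(0),\dot h(0))=\eta,\qquad h(t)\ge0\ \text{ on }[0,1], \tag{15}
$$

with cost $\int_0^1k'w\,dt$. Here $W$ is a rational polytope, $A$ is a rational matrix and $k'$ is a rational linear functional.

**Lemma 5.3** *For every moment scheme there are $W,A,k'$ and a rational affine map $M(\theta_0)\mapsto\eta$ such that the costs of the solutions of (15) are exactly the prices of the runs from $\theta_0$.*

**Proof.** We may assume that $\zeta=0$ in every test. To arrange this, add a coordinate equal to $1$ both on $\Theta$ and in $\theta_0$. The vectors $M(1)=(1,\frac32)$ and $DM(1)=(1,3)$ span $\mathbb Q^2$, so $\zeta$ can be absorbed into $G$ and $H$.

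Identify $I_n$ with $[1,2]$ through $\sigma=2^n(1-t)$, and regard $\theta_n$ as a function on $I_n$. For a function $f$ on this frame,

$$M(f)=\Big(2^n\int_{I_n}f\,dt,\ 4^n\int_{I_n}(1-t)f\,dt\Big).$$

So (9) is equivalent to

$$
\int_{I_n}\varphi\,G\theta_n\,dt=\frac12\int_{I_{n-1}}\varphi\,H\theta_{n-1}\,dt\qquad\text{for every affine function }\varphi. \tag{16}
$$

With indices $i$ taken modulo $3$, let

$$W=\Big\{(e_i,\vartheta_i)_{i=0,1,2}:\ e_i\ge0,\ \sum_ie_i=1,\ \vartheta_i\in e_i\Theta\Big\},\qquad k'w=\sum_ik\vartheta_i .$$

The set $W$ is the convex hull of three copies of $\Theta$, so it is a rational polytope. Introduce variables $b_i$ and, for each test, variables $\Delta_i$, governed by

$$\ddot b_i=8e_i+e_{i+1}-6e_{i+2},\qquad\ddot\Delta_i=G\vartheta_i-\tfrac12H\vartheta_{i-1}.$$

The initial data of $b_i$ are those of $\bar b_i$ at $t=0$. The initial data of $\Delta_0$ and $\Delta_2$ are zero. Those of $\Delta_1$ are obtained by solving $\ddot\Delta_1=-\frac12H\theta_0$ on $I_0$, with zero data at $t=-1$. They are rational linear functions of $M(\theta_0)$.

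Let $B$ be a positive rational bound for all the $|\ddot\Delta_i|$ over $W$, and set $K=9B/8$. The components of $h$ are the functions $b_i$ and, for each test, the functions $Kb_i\pm\Delta_i$.

*From a solution to a run.* Take a solution of (15). We have $\ddot b_i\le8$, with equality only when $e_i=1$. By (5) and induction on the frames, $e_i=1$ almost everywhere on every frame of colour $i$, and $b_i=\bar b_i$. On such a frame $I_n$, set $\theta_n=\vartheta_i\in\Theta$. The other two vectors $\vartheta_{i\pm1}$ vanish there.

For $n\equiv i$, the constraints and (4) give

$$|\Delta_i(t)|\le4K(t_n-t)^2\quad\text{on } I_n.$$

Hence $\Delta_i(t_n)=\dot\Delta_i(t_n)=0$. Since $\ddot\Delta_i=0$ on frames of colour $i+1$, the value and derivative of $\Delta_i$ also vanish at $t_{n-2}$. For $n\le3$ this uses the choice of initial data.

Finally, $\ddot\Delta_i$ equals $-\frac12H\theta_{n-1}$ on $I_{n-1}$ and $G\theta_n$ on $I_n$. Integrating twice by parts gives (16).

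*From a run to a solution.* Given a run, put $e_i=1$ and $\vartheta_i=\theta_n$ on $I_n$ whenever $n\equiv i$. Then $b_i=\bar b_i\ge0$.

By (16) and induction, $\Delta_i(t_n)=\dot\Delta_i(t_n)=0$ for $n\equiv i$, and $\Delta_i=0$ on frames of colour $i+1$. On $(I_{n-1}\cup I_n)\cap[0,1]$, inequality (4) gives

$$|\Delta_i(t)|\le\tfrac B2(t_n-t)^2\le K\bar b_i(t).$$

So $h\ge0$ on $[0,1)$, and also at $t=1$ by continuity.

In both directions the cost is $\sum_n\int_{I_n}k\theta_n\,dt$, which is the price of the run. ∎

### Step 4: Reduction to bounded forces and independent constraints

**Lemma 5.4** *For every system (15) there are data $C,g$ as in Section 1 and a rational affine map $\eta\mapsto\xi$ such that the costs of the admissible processes of $(P_\xi)$ are exactly the costs of the solutions of (15).*

**Proof.** We first replace $W$ by a cube. Choose rational affine functions $f_1,\dots,f_N$, bounded by $1$ in absolute value on $W$, as follows:

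- $f_1=k'/g_1$, where $g_1$ is a large positive integer;
- a small positive multiple of each coordinate;
- the function $\epsilon l-1$, with $\epsilon>0$ small, for each inequality $l(w)\ge0$ defining $W$.

The map $f=(f_1,\dots,f_N)$ is injective, and $f(W)$ is the intersection of $[-1,1]^N$ with the image of $f$. Write this image as $\{v:Sv=v^0\}$, with $S$ and $v^0$ rational, and take $v=f(w)$ as the control.

The condition $Sv=v^0$ a.e. is equivalent to the two state constraints $\pm\varsigma\ge0$, where $\ddot\varsigma=Sv-v^0$ and $\varsigma(0)=\dot\varsigma(0)=0$. Append $\pm\varsigma$ to $h$. The system becomes

$$
\ddot h=A'v+a',\qquad v\in[-1,1]^N,\qquad h(t)\in[0,\infty)^J, \tag{17}
$$

for some $J$ and some rational $A',a'$. Its cost is $g_1\int_0^1v_1\,dt$.

Now take masses $y=(y^v,y^h,y^*)\in\mathbb R^N\times\mathbb R^J\times\mathbb R$, with controls $(v,u^h,u^*)$. Impose the constraints

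$$
(A'y^v)_j+y^h_j+(a'_j-1)y^*\ge0\quad(j=1,\dots,J),\qquad\sum_jy^h_j+\alpha y^*\ge0, \tag{18}
$$

where $\alpha$ is a positive integer different from $\sum_j(a'_j-1)$. The square block of coefficients of $(y^h,y^*)$ has determinant $\alpha-\sum_j(a_j'-1)\neq0$. So the rows are linearly independent.

Set $y^v(0)=\dot y^v(0)=0$ and $R=J+\alpha$. Since the square block is invertible, there are unique initial data for $(y^h,y^*)$ such that:

- the first $J$ expressions in (18) have the initial data of $h$;
- the last expression has initial value $R/2$ and initial derivative $-R$.

This defines a rational affine map $\eta\mapsto\xi$.

At $t=1$, the last expression in (18) equals

$$\int_0^1(1-t)\Big(\sum_ju^h_j+\alpha u^*-R\Big)dt.$$

It is nonnegative only if $u^*$ and all the $u^h_j$ equal $1$ almost everywhere. With these controls, the last expression is $R(1-t)^2/2\ge0$ on $[0,1]$, and the first $J$ expressions are the components of $h$ in (17).

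The cost is $g_1\dot y^v_1(1)$. Multiplying the rows of (18) by positive integers to clear denominators gives $C$. ∎

**Proof of Theorem 4.2.** Apply Lemmas 5.2, 5.3 and 5.4 in turn. They give data $C,g$, depending only on $p$, and a rational affine map

$$(Z_1,c)\mapsto\xi^0+\Gamma Z_1+\Lambda c.$$

Given $\Phi$, choose $Z_1$ as in Step 1 and set $\xi_\Phi=\xi^0+\Gamma Z_1$. The costs of the admissible processes from $\xi_\Phi+\Lambda c$ form the set

$$\{\gamma:\Phi(c)\le\gamma\le1\}.$$

Its infimum is $\Phi(c)$, which proves (a).

If $\Phi$ is effective, the initial stacks have finitely many nonzero digits and are computed from the program. So $Z_1$ and $\xi_\Phi$ are rational and can be computed from it as well. This proves (b). ∎

Lowering the initial value of the last expression in (18) by any amount destroys feasibility. This justifies the statement in Remark 4.7 that the feasible points of the sections are boundary points.

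### Step 5: The corollaries

**Proof of Corollary 4.3.** (a) Let $\Phi(c)=c_1^2/c_2$ when $c_1^2\le c_2\le1$ and $c_2>0$. Let $\Phi(0)=0$, and let $\Phi=+\infty$ elsewhere. This classical example belongs to $\mathcal F_2$. It equals $1$ on the parabola $c_2=c_1^2$ at points arbitrarily close to the origin. Theorem 4.2 transfers the discontinuity to $V$.

(b) There is $K>0$ with the following property. If the initial state is moved by $\Lambda(s,0)$ and the control is kept fixed, then the cost and every entry of $Cy(t)$ change by at most $K|s|$.

Let $\tilde\omega$ be the infimum of the affine majorants on $[0,1]$ of the function

$$s\mapsto\min\{1,\ \omega(Ks)+Ks\},$$

which we set equal to $0$ at $s=0$. Then $\tilde\omega$ is concave, upper semicontinuous and takes values in $[0,1]$. Also $\tilde\omega(0)=0$, since for each $\epsilon>0$ the function $\epsilon+Ns$ is a majorant when $N$ is large.

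Define $\Phi(s,0)=1-\tilde\omega(s)$ for $0\le s\le1$, and $\Phi=+\infty$ elsewhere. Then $\Phi\in\mathcal F_2$ and $V(\xi_\Phi)=1$. Starting from $\xi_\Phi$, use a control that is optimal for $\xi_\Phi+\Lambda(s,0)$. For all small $s>0$ this gives

$$V_{Ks}(\xi_\Phi)\le1-\tilde\omega(s)+Ks\le1-\omega(Ks).\qquad∎$$

**Proof of Corollary 4.4.** In each part, the list (2) begins with inequalities expressing $c=0$ and $0\le\gamma\le1$. We then use Theorem 4.2(b) and the identity $V(\xi_\Phi)=\Phi(0)$.

(a) Given a Turing machine $T$, let the $n$-th further inequality be $-1\ge0$ if $T$ halts within $n$ steps, and $0\ge0$ otherwise. The rational state $\xi_\Phi$ is computable from $T$. It is feasible exactly when $T$ never halts.

(b) Use $\gamma\ge1$ in place of $-1\ge0$. Then $V(\xi_\Phi)$ is $1$ if $T$ halts, and $0$ otherwise. An approximation within $1/3$ would decide the halting problem.

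(c) We use Specker's construction [Spe49]. Let $j_1,j_2,\dots$ be a computable enumeration, without repetitions, of an undecidable set of positive integers. Take the further inequalities

$$\gamma\ge\sum_{i\le n}4^{-j_i},\qquad n\ge1.$$

Then $V(\xi_\Phi)=\sum_i4^{-j_i}$. The base four digits of this number are $0$ or $1$, so arbitrarily accurate approximations would determine each digit and decide the set. ∎

### Step 6: The positive statements

Let $\kappa=\max_j\sum_i|C_{ji}|$.

**Proof of Proposition 4.5.** For $N\ge1$, let $E_N$ be the set of pairs $(\xi,\gamma)$ for which some process of $(P_\xi)$ has the following properties:

- its control is constant on each interval of the uniform mesh of size $1/N$;
- its cost is at most $\gamma$;
- $Cy\ge-\kappa/N$ at the mesh points.

The set $E_N$ is a projection of a rational polyhedron. Fourier–Motzkin elimination computes a finite list of integer inequalities defining it.

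Replacing a control by its averages on the mesh leaves $\dot y(1)$ unchanged and changes each $y_i(t)$ by at most $1/N$. Hence the epigraph of $V$ is contained in every $E_N$.

Conversely, suppose that $(\xi,\gamma)$ lies in every $E_N$. A subsequence of the corresponding controls converges weakly in $L^2$, and their trajectories converge in $C^1$. The limit is admissible and has cost at most $\gamma$.

So the epigraph of $V$ is $\bigcap_NE_N$. This proves convexity and lower semicontinuity. Substituting $\xi+\Lambda c$ into the inequalities and adding $\gamma\le1$ proves effectiveness. The same compactness argument, applied to minimizers of the relaxed problems, gives $V_\varepsilon(\xi)\to V(\xi)$. ∎

**Proof of Proposition 4.6.** Set

$$\beta=\min\Big\{\frac12,\frac\delta{8\kappa}\Big\},\qquad\tau=\sqrt{2\varepsilon/\delta},\qquad\phi(t)=\min\{1,(\tau/t)^\beta\}.$$

Let $y^\varepsilon$ be the trajectory of the control $u^\varepsilon=(1-\phi)u+\phi\hat u$. For $t\le\tau$ we have $y^\varepsilon(t)=\hat y(t)$, so the constraints hold there. For $t>\tau$,

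$$
y^\varepsilon(t)=(1-\phi(t))y(t)+\phi(t)\hat y(t)+\int_0^t(t-s)\big(\phi(s)-\phi(t)\big)(\hat u-u)(s)\,ds .
$$

The function $\phi$ is nonincreasing, and

$$\int_0^t\big(\phi(s)-\phi(t)\big)ds\le\phi(t)\int_0^t\big((t/s)^\beta-1\big)ds\le2\beta t\,\phi(t).$$

Therefore

$$Cy^\varepsilon(t)\ge-\varepsilon+(\delta-4\kappa\beta)\phi(t)t^2\ge-\varepsilon+\tfrac\delta2\tau^2=0.$$

So $u^\varepsilon$ is admissible. Each entry of $u^\varepsilon-u$ has $L^1$ norm at most

$$2\int_0^1\phi\,dt\le4\tau^\beta=4(2\varepsilon/\delta)^{\beta/2}.\qquad∎$$
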